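# ONE-POINT UNIQUENESS SETS AND CONVERGENCE OF EVANS' APPROXIMATION FOR SMOOTH HAMILTONIANS IN DIMENSIONS AT MOST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a smooth Tonelli Hamiltonian on the torus $\mathbb T^n$, with $n\le 3$. We prove that the normalized minimizers of Evans' functional $\int e^{kH(x,Du)}dx$ converge uniformly as $k\to\infty$. This answers, in these dimensions, a question of Tran and Yu. The limiting Aronsson equation may have many solutions, but the limit points of the minimizers have a stronger minimality property, for which a single point is a uniqueness set. Convergence also holds for the $L^k$ approximation and for the Dirichlet problem. No restriction on $n$ is needed if the smooth Tonelli Hamiltonian attains its minimum in $p$ along a gradient, as $|p|^2+V(x)$ does.

## 1. Introduction

The subject of this paper is the behavior, as $k\to\infty$, of the minimizers $u_k$ of
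$$\int_\Omega G\big(H(x,Du(x))\big)^k\,dx. \tag{1.1}$$
Here $\Omega$ is a nonempty open subset of a flat torus $\mathbb T^n=\mathbb R^n/\ell\mathbb Z^n$, and $H$ is a smooth Tonelli Hamiltonian: $H\in C^\infty(\mathbb T^n\times\mathbb R^n)$, $H_{pp}>0$, and $H$ is superlinear in $p$. The function $G$ is either $G(s)=e^s$, or $G(s)=C+s$ with $C+H>0$. If $\Omega=\mathbb T^n$, we normalize $u_k$ to have mean zero. Otherwise we require $u_k=g$ outside $\Omega$, for a given Lipschitz function $g$. Taking $\ell$ large, one recovers the Dirichlet problem in a bounded open subset of $\mathbb R^n$.

The exponential form of (1.1) was proposed by Evans [5] as an approach to weak KAM theory. Let $L(x,q)$ be the Lagrangian of $H$, let $c(H)$ be the critical value, and let $A$ be the projected Aubry set. Write $d(x,y)$ for the infimum of $\int(L+c(H))\,dt$ over curves from $y$ to $x$. The viscosity solutions of $H(x,Du)=c(H)$ on $\mathbb T^n$ satisfy
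$$u(x)=\inf_{y\in A}\big(d(x,y)+u(y)\big). \tag{1.2}$$
Fujita and Ishii [8] proved that a subset of $A$ can take the place of $A$ in (1.2) exactly when its image is dense in the quotient $\widehat A$ of $A$ by the pseudo metric $d(x,y)+d(y,x)$. It may therefore take infinitely many numbers to identify a solution. We ask whether the problem (1.1) determines all of them.

Limit points of $u_k$ are absolute minimizers of $\operatorname{ess\,sup}H(x,Du)$ in the sense of Aronsson [2], and they solve
$$H_p(x,Du)\cdot D\big[H(x,Du)\big]=0 \tag{1.3}$$
in the viscosity sense; see [3, 5, 18]. Convergence follows whenever absolute minimizers are unique. For the Dirichlet problem, uniqueness was proved by Jensen [9] for $H=|p|^2$, and it was extended in [10, 1, 13] to classes of Hamiltonians with $\min_pH(x,p)$ independent of $x$. It already fails for $|p|^2+V(x)$; see [17, 10]. On the torus, with $n\le3$, Tran and Yu [15] showed that every limit point is a critical subsolution which is strict outside $A$. They asked whether the whole sequence converges [15, Open Problem 1].

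We prove that it does, under either of the following hypotheses.

**(H1)** $n\le3$.

**(H2)** There is $\phi\in C^1(\Omega)$ such that $H(x,D\phi(x))=\min_pH(x,p)$ for $x\in\Omega$.

Hypothesis (H2) is of interest only for the Dirichlet problem. We show that limit points are *band minimizers*, a notion defined below, and that under (H1) or (H2) two band minimizers which agree at one point agree everywhere (Theorem 2.10). The limit is thus independent of $G$ and continuous in $H$ (Theorem 2.11). For $n\le3$ we also obtain a large deviation principle for Evans' measures (Corollary 2.12). We give no rate of convergence, and we make no claim of convergence for general $H$ when $n\ge4$.

The truncation behind the definition of band minimizers is that of [15, Lemma 3.1]. Related selection principles are the limits of finite-dimensional $\ell^k$ problems [4] and the tight extensions of [14]. From the work of Mather [11] and of Fathi, Figalli and Rifford [6] on the size of $\widehat A$ we borrow quadratic flatness along calibrated curves, reduction to transversals, and the use of the lemmas of Ferry and Morse.

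The arguments in [6, 11, 15] compare subsolutions at a single critical energy. We must compare two limits on each level set of their difference, and the largest energy on a level set depends only semicontinuously on the level. The new steps which deal with this are Lemmas 2.2, 2.3 and 2.9.

Section 2 contains the results and proofs. Section 3 gives an example of the selection and an example showing the role of the hypotheses.

## 2. Main results

Let $\mathcal L$ be the set of Lipschitz functions on $\mathbb T^n$ equal to $g$ outside $\Omega$. For an open set $E$, put
$$F(u,E)=\operatorname*{ess\,sup}_{x\in E}H(x,Du(x)).$$
We call $u\in\mathcal L$ a *band minimizer* if
$$F(u,E)\le F(\psi,E),\qquad\text{where } E=\{u-\psi\in I\}, \tag{2.1}$$
for every $\psi\in\mathcal L$ and every bounded open interval $I$ with $0\notin\bar I$. The last condition ensures that $\bar E\subset\Omega$. It is no restriction when $\Omega=\mathbb T^n$, since constants may then be added to $\psi$. As $Du=D\psi$ a.e. on $\{u=\psi\}$, band minimizers are absolute minimizers.

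For $k\ge n+1$, the direct method and strict convexity give a unique normalized minimizer of (1.1) in $g+W_0^{1,n+1}(\Omega)$. It will be convenient to let the Hamiltonian vary with $k$.

**Proposition 2.1.** *Let Tonelli Hamiltonians $H_k$ converge to $H$ locally uniformly along a sequence $k\to\infty$, and let $u_k$ be the minimizer of (1.1) for $H_k$. Then a subsequence of $u_k$ converges uniformly to a band minimizer for $H$.*

*Proof.* By convexity, $H_k\ge|p|-C$ for large $k$, and $D_pH_k\to D_pH$ locally uniformly. Set $G_k=G(H_k(\cdot,Du_k))$. Comparison with a fixed element of $\mathcal L$ bounds $\|G_k\|_{L^k(\Omega)}$. Hence $\limsup_k\|Du_k\|_{L^m}$ is bounded independently of $m<\infty$. A subsequence therefore converges, uniformly and weakly in $W^{1,n+1}$, to some $u\in\mathcal L$.

Let $U\subset\Omega$ be open and let $B\subset U$ be a ball. Since
$$H_k(x,Du_k)\ge H_k(x,Du)+D_pH_k(x,Du)\cdot(Du_k-Du),$$
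the mean of $H(x,Du)$ over $B$ is at most the lower limit of the means of $H_k(x,Du_k)$. Applying Jensen's inequality and taking the supremum over $B$, we get
$$G(F(u,U))\le\liminf_k\|G_k\|_{L^k(U)}. \tag{2.2}$$

Now take $\psi,I,E$ as in (2.1), and a nonempty open set $U\Subset E$. Choose an open interval $I'\Subset I$ containing $(u-\psi)(\bar U)$. For large $k$, the set $E_k=\{u_k-\psi\in I'\}$ satisfies $U\subset E_k\subset E$. Put $\Theta(s)=\int_0^s\mathbf 1_{I'}$. The function $u_k-\Theta(u_k-\psi)$ is a competitor whose gradient is $D\psi$ a.e. on $E_k$ and $Du_k$ a.e. elsewhere. Minimality gives $\int_{E_k}G_k^k\le\int_{E_k}G(H_k(x,D\psi))^k$, and so
$$\limsup_k\|G_k\|_{L^k(U)}\le G(F(\psi,E)). \tag{2.3}$$
Combining (2.2) with (2.3) and exhausting $E$ proves (2.1). □

For a Lipschitz function $u$, define the *local energy*
$$h_u(x)=\lim_{r\downarrow0}F(u,B_r(x)).$$
It is bounded and upper semicontinuous in $x$, and convex in $u$. Moreover $F(u,E)=\sup_Eh_u$ for open $E$. Mollifying $u$ and using the inequalities of Jensen and Fenchel, we find that
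$$(u\circ\gamma)'\le L(\gamma,\dot\gamma)+h_u(\gamma)\quad\text{a.e.} \tag{2.4}$$
along every absolutely continuous curve $\gamma$. If $u$ is a band minimizer, then shrinking $I$ to a point in (2.1) gives
$$\max_{\{u-\psi=b\}}h_u\le\max_{\{u-\psi=b\}}h_\psi \tag{2.5}$$
for every $\psi\in\mathcal L$ and every nonzero value $b$ of $u-\psi$.

From here until Theorem 2.10 we suppose that $u,v$ are band minimizers and that $w=u-v$ is not constant. Fix a compact interval $J\subset w(\mathbb T^n)\setminus\{0\}$ with $0<|J|\le1$. The set $K=w^{-1}(J)$ is a compact subset of $\Omega$. By (2.5), applied to both $u$ and $v$, we may define
$$\kappa(a)=\max_{\{w=a\}}h_u=\max_{\{w=a\}}h_v\qquad\text{for }a\in J.$$
The function $\kappa$ is bounded and upper semicontinuous.

We say that an interior point $a$ of $J$ is of *type I* if, for some $N\ge0$ and $\iota\in\{-1,1\}$,
$$\kappa(b)\le\kappa(a)+N\big(\iota(b-a)\big)_+\qquad\text{for all $b$ near $a$}. \tag{2.6}$$
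A nondegenerate compact subinterval of $J$ is *peaked* if the maximum of $\kappa$ over it is attained at its midpoint. That midpoint is of type I, with $N=0$. We say that $a$ is of *type II* if it belongs to arbitrarily short peaked intervals.

**Lemma 2.2.** *Almost every point of $J$ is of type I or of type II.*

*Proof.* Call an interior point $a$ a one-sided maximum if $\kappa\le\kappa(a)$ on a left or right neighborhood of $a$. In the first case there is a rational $\alpha<a$ such that the nondecreasing function $m_\alpha(b)=\max_{[\alpha,b]}\kappa$ equals $\kappa$ at $a$. If $m_\alpha$ has a finite derivative at $a$, then (2.6) holds with $\iota=1$. There are countably many functions $m_\alpha$, each differentiable a.e., and the other side is symmetric. Thus almost every one-sided maximum is of type I.

Let $R_m$ consist of the interior points which are not one-sided maxima and lie in no peaked interval shorter than $1/m$. Suppose that $a,a'\in R_m$ and $0<a'-a<1/m$. A maximum point $b$ of $\kappa$ on $[a,a']$ is different from $a$ and $a'$. The largest interval centered at $b$ and contained in $[a,a']$ is then peaked, and it contains $a$ or $a'$. This is impossible, so each $R_m$ is finite. The lemma follows. □

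An *$a$-curve* is a locally absolutely continuous curve $\gamma:\mathbb R\to\{w=a\}$ such that
$$(u\circ\gamma)'=L(\gamma,\dot\gamma)+\kappa(a)\quad\text{a.e.} \tag{2.7}$$
The same equality then holds for $v$. Since $u$ is Lipschitz and $L$ is superlinear, the speeds of all these curves are bounded by one constant.

**Lemma 2.3.** *If $a$ is of type I, then there is an $a$-curve.*

*Proof.* Put $c=\kappa(a)$, $z=(u+v)/2$ and
$$Z=\{x:\ w(x)=a,\ h_z(x)\ge c\}.$$
This set is compact, and it is nonempty by (2.5) with $\psi=z$. Since $h_z\le(h_u+h_v)/2$, we have $h_u=h_v=c$ on $Z$.

We first show that no locally Lipschitz function $\varphi$ satisfies $h_\varphi\le c-\eta$, with $\eta>0$, on an open neighborhood $U$ of $Z$. Suppose that one does. Using a cutoff and shrinking $U$, we may assume that $\varphi\in\mathcal L$. Set $f=z-\varphi$, and let $x_0$ minimize $\iota f$ on $Z$. Shrink $U$ again so that
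$$2N\iota\,(f(x_0)-f)\le\eta/2\quad\text{on }U.$$
For small $\theta>0$ let $\psi=(1-\theta)z+\theta\varphi$. Then $u-\psi=w/2+\theta f$. This function is nonzero at $x_0$, and its level set through $x_0$ is
$$\Sigma_\theta=\{w-a=2\theta(f(x_0)-f)\}.$$
On $\Sigma_\theta\cap U$, inequality (2.6) gives
$$h_\psi\le(1-\theta)\kappa(w)+\theta(c-\eta)\le c-\theta\eta/2.$$
We also have $h_\psi<c$ on $\Sigma_\theta\setminus U$ for small $\theta$. Otherwise, since $h_\psi\le h_z+O(\theta)$, letting $\theta\to0$ would produce a point of $Z$ outside $U$. Thus $\max_{\Sigma_\theta}h_\psi<c=h_u(x_0)$, contrary to (2.5).

Let $U_j$ be the open $1/j$-neighborhood of $Z$. It contains a closed Lipschitz curve $\gamma_j$ with $\int(L+c-1/j)\,dt<0$. Indeed, if there were none, the infimum of this action over curves in $U_j$ from $y$ to $x$ would be a finite quasi-pseudo metric $d_j(x,y)$ on each component of $U_j$. The functions $d_j(\cdot,y)$ would be locally Lipschitz subsolutions of $H\le c-1/j$, which we have just excluded.

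Extend $\gamma_j$ periodically, and put $c_j=F(u,U_j)$, so that $c_j\downarrow c$. The periodic function
$$e_j=L(\gamma_j,\dot\gamma_j)+c_j-(u\circ\gamma_j)'$$
is nonnegative by (2.4), and its mean is at most $\varepsilon_j=c_j-c+1/j$. After a translation of time, its integral over $\{|t|\le\varepsilon_j^{-1/2}\}$ is at most $2\varepsilon_j^{1/2}$. By Tonelli's compactness and semicontinuity theorems, a subsequence of $\gamma_j$ converges locally uniformly to a locally absolutely continuous curve $\gamma:\mathbb R\to Z$ with
$$\int_s^t(L(\gamma,\dot\gamma)+c)\le u(\gamma(t))-u(\gamma(s))\qquad\text{for }s<t.$$
Together with (2.4), this gives (2.7). □

An *$a$-orbit* is an $a$-curve which is a smooth solution of the Euler–Lagrange equation. For an $a$-curve $\gamma$ and $\xi\in C_c^1(\mathbb R;\mathbb R^n)$, write
$$\Delta_\gamma(\xi)=\int_{\mathbb R}\big[L(\gamma+\xi,\dot\gamma+\dot\xi)-L(\gamma,\dot\gamma)\big]dt.$$

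**Lemma 2.4.** *Suppose that $\delta>0$ and that $\kappa(b)\le\kappa(a)+N|b-a|$ on $[a-\delta,a+\delta]\subset J$. Let $\gamma$ be an $a$-curve.*

(i) *Let $\xi$ be supported in an interval of length $\tau$, where $2N\tau\le1$. If $\Delta_\gamma(s\xi)<\delta/2$ for $0\le s\le1$, then*
$$\max_t|w(\gamma(t)+\xi(t))-a|\le2\Delta_\gamma(\xi).$$

(ii) *The curve $\gamma$ is an $a$-orbit. There is $C_N\ge1$, independent of $a,\delta,\gamma$, such that*
$$|w(\gamma(t)+y)-a|\le C_N|y|^2\qquad\text{whenever }C_N|y|^2<\delta.$$

*Proof.* Denote the maximum in (i) by $\omega(\xi)$, and assume first that $\omega(\xi)\le\delta$. Along $\zeta=\gamma+\xi$, the function
$$e_u=L(\zeta,\dot\zeta)+\kappa(a)+N\omega(\xi)-(u\circ\zeta)'$$
and the corresponding function $e_v$ are nonnegative by (2.4). By (2.7), each has integral $\Delta_\gamma(\xi)+N\tau\omega(\xi)$ over the given interval. Since $(w\circ\zeta)'=e_v-e_u$, it follows that
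$$\omega(\xi)\le\Delta_\gamma(\xi)+\tfrac12\omega(\xi).$$
Under the hypothesis of (i), this estimate prevents the continuous function $s\mapsto\omega(s\xi)$ from reaching $\delta$ on $[0,1]$. This proves (i).

By (i), $\Delta_\gamma(s\xi)\ge0$ if $\xi$ has short support and $|s|$ is small. Thus $\gamma$ is a Lipschitz weak solution of the Euler–Lagrange equation. It is smooth because the Legendre transformation is a diffeomorphism. Finally, fix a smooth bump $\rho$ with $\rho(0)=1$, supported in an interval of length $1/(2N+1)$. The first variation vanishes, so $\Delta_\gamma(\rho(\cdot-t)y)\le C_N|y|^2/2$ for $|y|\le1$. Now (i) gives the estimate in (ii). □

Continuous dependence for the Euler–Lagrange equation has the following consequence. If $\gamma_j$ are $a_j$-orbits, $a_j\to a$ and $\kappa(a_j)\to\kappa(a)$, then a subsequence converges in $C^1_{\rm loc}$ to an $a$-orbit.

**Corollary 2.5.** *For almost every $a\in J$ there is an $a$-orbit.*

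*Proof.* Points of type I are covered by Lemmas 2.3 and 2.4. If $a$ is of type II, let $a_j$ be the midpoints of peaked intervals which contain $a$ and shrink to it. Then $\kappa(a_j)\ge\kappa(a)$, so upper semicontinuity gives $\kappa(a_j)\to\kappa(a)$. Take a limit of $a_j$-orbits, and apply Lemma 2.2. □

We next treat orbits which come to rest. We use the Morse vanishing lemma in the form given in [6, Lemma 2.8]. Given a set $S$ in an $n$-manifold and an integer $m\ge1$, there is a countable decomposition $S=\bigcup S_i$, with $S_i$ contained in a $C^1$-embedded compact disk $D_i$ of dimension at most $n$, such that every $C^m$ function $f$ vanishing on $S$ satisfies
$$|f(x)|\le M_i(f)\,|x-y|^m\qquad\text{for }x\in D_i,\ y\in S_i.$$

Let $J_0$ be the set of $a\in J$ for which some $a$-orbit satisfies $\int_0^\infty|\dot\gamma|^2dt<\infty$. Define the smooth function
$$V(x)=\min_pH(x,p)=-L(x,0).$$

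**Lemma 2.6.** *In every dimension, $J_0$ has measure zero.*

*Proof.* If $a\in J_0$, a limit of time translates of the given orbit is a constant $a$-orbit. Hence $J_0\subset w(S)$, where
$$S=\{x\in K:\ DV(x)=0,\ V(x)=\kappa(w(x))\}.$$
On bounded sets, $H(x,p)-V(x)$ dominates a multiple of the squared distance from $p$ to the minimum point of $H(x,\cdot)$. Applying this to $Du$ and $Dv$, we obtain
$$\limsup_{y\to x}\frac{|w(y)-w(x)|}{|y-x|}\le C\sqrt{\kappa(w(x))-V(x)}\qquad\text{for }x\in K. \tag{2.8}$$

Apply the vanishing lemma to $S$, with $m=2n$, and to the components of $DV$. Fix $i$, and let $\pi$ be a $C^1$ parametrization of $D_i$ by a closed ball. Cover the ball by $O(r^{-n})$ compact convex subsets of diameter at most $r$. Let $B$ be one of them for which $\pi(B)$ contains a point $y\in S_i$. Integrating $DV$ gives $|V-V(y)|\le Cr^{2n+1}$ on $\pi(B)$. Hence $w(S_i\cap\pi(B))$ is contained in the Borel set
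$$W=\{b\in J:\ \kappa(b)\le V(y)+Cr^{2n+1}\}.$$

Join a minimum point and a maximum point of $w\circ\pi$ on $B$ by a segment, and let $f:[0,1]\to\mathbb R$ be $w\circ\pi$ along it. The Lipschitz function $f$ takes every value in $w(\pi(B))$. By (2.8), $|f'|\le Cr^{n+3/2}$ a.e. on $f^{-1}(W)$. The one-dimensional area formula shows that $w(S_i\cap\pi(B))$ has outer measure at most $Cr^{n+3/2}$. Summing over $B$ and letting $r\to0$, we see that $w(S_i)$ is null. □

The next lemma uses Ferry's lemma [6, Lemma A.1]: if $E\subset\mathbb R^2$ and $f:E\to\mathbb R$ satisfies $|f(x)-f(y)|\le C|x-y|^2$, then $f(E)$ is null.

**Lemma 2.7.** *If $n\le3$, the points of type I form a null set.*

*Proof.* By Lemma 2.6 we may discard $J_0$. A remaining point $a$ of type I satisfies the hypothesis of Lemma 2.4 with $N=m$ and $\delta=1/m$ for some integer $m$, and it has a nonconstant $a$-orbit. A lift of this orbit to $\mathbb R^n$ meets a hyperplane $\{x_i=\alpha\}$ with $\alpha$ rational.

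For fixed $m,i,\alpha$, let $E$ be the set of all such intersection points. Lemma 2.4 (ii) and the boundedness of $w$ give $|w(x)-w(y)|\le C|x-y|^2$ on $E$. The hyperplane has dimension at most two, so $w(E)$ is null. There are only countably many choices of $m,i,\alpha$. □

At a point of type II, flatness is known only along nearby orbits and only at certain scales, so Ferry's lemma does not apply. We use the dynamics instead. A nonconstant periodic orbit of the Hamiltonian flow is *nondegenerate* if $1$ is not an eigenvalue of its linearized Poincaré map within the energy level, taken over the least period.

**Lemma 2.8.** *Every $a$-orbit is injective or periodic. Only countably many $a$ admit a nondegenerate periodic $a$-orbit.*

*Proof.* Put $c=\kappa(a)$. Suppose that $\gamma(t_1)=\gamma(t_2)=x$ with $t_1\ne t_2$, and let $q_i=\dot\gamma(t_i)$. Apply (2.4) to the segment from $\gamma(t_1-\varepsilon)$ to $\gamma(t_2+\varepsilon)$, traversed in time $2\varepsilon$. On this segment $h_u\le c+o(1)$. Comparing with (2.7) and letting $\varepsilon\to0$, we get
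$$L(x,q_1)+L(x,q_2)\le2L\big(x,(q_1+q_2)/2\big).$$
Hence $q_1=q_2$, and $\gamma$ is periodic.

Applying (2.4) to $t\mapsto\gamma(\lambda t)$ gives $\lambda(L(\gamma,\dot\gamma)+c)\le L(\gamma,\lambda\dot\gamma)+c$ for $\lambda>0$, with equality at $\lambda=1$. The momentum $p=L_q(\gamma,\dot\gamma)$ therefore satisfies $p\cdot\dot\gamma=L+c=(u\circ\gamma)'$. In particular, $\oint p\cdot dx=0$ on a periodic $a$-orbit.

Consider a nondegenerate periodic orbit with period $T$. By the implicit function theorem, the periodic orbits with nearby initial point and period form a smooth family parametrized by the energy. The derivative of $\oint p\cdot dx$ with respect to the energy is $T>0$. Consequently, nondegenerate orbits with $\oint p\cdot dx=0$ are isolated from one another in the separable space of initial points and periods. There are countably many of them, and each serves at most one value of $a$. □

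**Lemma 2.9.** *If $n\le3$, the points of type II form a null set.*

*Proof.* Let $\nu(B)$ be the volume of $w^{-1}(B)$. This is a finite Borel measure on $J$. For almost every $a$, the ratio $\nu(I)/|I|$ stays bounded as intervals $I\ni a$ shrink to $a$.

Fix a point $a$ of type II which is neither in $J_0$ nor in the countable set of Lemma 2.8. Let $I_j=[a_j-\delta_j,a_j+\delta_j]\ni a$ be peaked intervals with $\delta_j\to0$. As in Corollary 2.5, we may assume that $a_j$-orbits $\gamma_j$ converge in $C^1_{\rm loc}$ to an $a$-orbit $\gamma$. It is enough to prove that
$$\nu(I_j)/\delta_j\to\infty. \tag{2.9}$$
Since $a\notin J_0$ and the speed is bounded, $\gamma$ has infinite length.

By Lemma 2.4 (ii), $w^{-1}(I_j)$ contains the open neighborhood of $\gamma_j(\mathbb R)$ of radius $r_j=(\delta_j/C_0)^{1/2}$. Take finitely many short time intervals $[s_i,t_i]$ with pairwise disjoint images under $\gamma$. For large $j$, the $r_j$-neighborhoods of the arcs $\gamma_j([s_i,t_i])$ are disjoint. Slicing each of them by hyperplanes orthogonal to its chord gives
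$$\liminf_j\frac{\nu(I_j)}{r_j^{\,n-1}}\ge\sum_i|\gamma(t_i)-\gamma(s_i)|.$$
If $n\le2$, one nontrivial chord yields (2.9). If $n=3$ and $\gamma$ is injective, the sum can be made arbitrarily large, and (2.9) follows again.

There remains the case in which $n=3$ and $\gamma$ is a degenerate periodic orbit, with least period $T$. The linearized Hamiltonian system then has a solution $(Y,P)$ which is tangent to the energy level, is not a constant multiple of $(\dot\gamma,\dot p)$, and satisfies
$$Y(t+T)=Y(t)+\mu T\dot\gamma(t)$$
for some $\mu\in\mathbb R$. Thus $Y_0=Y-\mu t\dot\gamma$ is periodic.

Suppose that $Y=\alpha(t)\dot\gamma$ on an interval where $\dot\gamma\ne0$. The variation of the energy is then $\dot\alpha\,L_{qq}\dot\gamma\cdot\dot\gamma$, so $\alpha$ is constant, which is excluded. After translating time in $\gamma$ and in all $\gamma_j$, we may therefore choose a vector $e$ such that $\dot\gamma(0),Y(0),e$ are linearly independent.

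Let $Q$ be the second variation of the action along $\gamma$:
$$Q(\xi)=\int\big(L_{qq}\dot\xi\cdot\dot\xi+2\dot\xi\cdot L_{qx}\xi+L_{xx}\xi\cdot\xi\big)dt.$$
The corresponding forms along $\gamma_j$ are nonnegative on $C_c^1$, by Lemma 2.4 (i) with $N=0$. Hence $Q\ge0$.

Tangency to the energy level means that $P\cdot\dot\gamma=\dot p\cdot Y$. For compactly supported scalar functions $f_1,f_2$ and $\xi=f_1Y+f_2\dot\gamma$, this gives the classical identity
$$Q(\xi)=\int L_{qq}\eta\cdot\eta\,dt,\qquad \eta=\dot f_1Y+\dot f_2\dot\gamma. \tag{2.10}$$
Indeed, the two integrands differ by the derivative of $(f_1P+f_2\dot p)\cdot\xi$.

Choose an even function $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[-1,1]$ and $\int\chi=0$. For $R\ge1$ put $\chi_R(t)=\chi(t/R)$ and
$$\xi_R=\chi_RY+\mu\Big(\int_0^t\chi_R-t\chi_R\Big)\dot\gamma.$$
This field has compact support and equals $Y$ on $[-1,1]$. For it, $\eta=\dot\chi_RY_0$ in (2.10), so $Q(\xi_R)=O(1/R)$. Since $Q\ge0$, there is $M>0$, independent of $R$, such that
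$$Q(s\xi_R+r\chi e)\le M(s^2/R+r^2)\qquad\text{for }s,r\in\mathbb R.$$

Fix $R$ and consider the ellipses
$$\mathcal E_j=\{(s,r):\ M(s^2/R+r^2)<\delta_j/2\}.$$
They shrink to the origin, each $\gamma_j$ is an extremal, and $\gamma_j\to\gamma$ in $C^1_{\rm loc}$. Taylor's formula therefore gives, uniformly on $\mathcal E_j$ as $j\to\infty$,
$$\Delta_{\gamma_j}(s\xi_R+r\chi e)=\tfrac12Q(s\xi_R+r\chi e)+o(s^2+r^2).$$
For large $j$ this is less than $\delta_j/2$ throughout $\mathcal E_j$. By Lemma 2.4 (i), the map
$$\Psi_j(t,s,r)=\gamma_j(t)+sY(t)+re$$
sends $[-1,1]\times\mathcal E_j$ into $w^{-1}(I_j)$.

The maps $\Psi_j$ do not depend on $R$, and they converge in $C^1_{\rm loc}$ to a map with invertible differential at the origin. Thus there is $\rho\in(0,1)$, independent of $R$, such that for large $j$ the map $\Psi_j$ is injective on $(-\rho,\rho)^3$ with $|\det D\Psi_j|\ge\rho$. The area of $\mathcal E_j$ is $\pi\sqrt R\,\delta_j/(2M)$, so
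$$\liminf_j\nu(I_j)/\delta_j\ge\pi\rho^2\sqrt R/M.$$
Letting $R\to\infty$ proves (2.9). □

**Theorem 2.10.** *Let $H$ be a smooth Tonelli Hamiltonian satisfying (H1) or (H2). Then any two band minimizers in $\mathcal L$ differ by a constant. In particular, they coincide if they agree at one point, as they do when $\Omega\ne\mathbb T^n$.*

*Proof.* Suppose that $w=u-v$ is not constant. Under (H1), Lemmas 2.2, 2.7 and 2.9 show that $J$ is null, which is false.

Assume (H2). Then $L_q(x,0)=D\phi(x)$ on $\Omega$, and $V\le h_u\le\kappa(a)$ on $\{w=a\}$. Along any $a$-orbit we therefore have, for some $\theta>0$,
$$\big((u-\phi)\circ\gamma\big)'=L(\gamma,\dot\gamma)-L_q(\gamma,0)\cdot\dot\gamma+\kappa(a)\ge\theta|\dot\gamma|^2.$$
Since $u-\phi$ is bounded on $K$, it follows that $a\in J_0$. By Corollary 2.5, $J_0$ has full measure in $J$. This contradicts Lemma 2.6. □

**Theorem 2.11.** *Let $H$ be a smooth Tonelli Hamiltonian satisfying (H1) or (H2). As $k\to\infty$, the minimizers of (1.1) converge uniformly to the unique normalized band minimizer $u^H$, which does not depend on $G$. If Hamiltonians $H^i$ satisfying the same assumptions converge to $H$ locally uniformly, then $u^{H^i}\to u^H$ uniformly.*

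*Proof.* By Proposition 2.1 and Theorem 2.10, every sequence $k\to\infty$ has a subsequence along which $u_k\to u^H$. For the last assertion, choose $k_i\uparrow\infty$ so that the minimizer for $H^i$ with exponent $k_i$ is within $1/i$ of $u^{H^i}$. The same two results show that these minimizers converge to $u^H$. □

For $n\le3$, the limit associated with $H(x,P+p)$ thus depends continuously on $P\in\mathbb R^n$.

For the last result, recall that $c(H)=\min_\psi F(\psi,\mathbb T^n)$ and that the minimizers are the critical subsolutions. Recall also that $x\in A$ exactly when $h_\psi(x)=c(H)$ for every critical subsolution $\psi$; see [7].

**Corollary 2.12.** *Let $H$ be a smooth Tonelli Hamiltonian, $n\le3$, $\Omega=\mathbb T^n$ and $G(s)=e^s$. The probability measures with densities proportional to $e^{kH(x,Du_k)}$ satisfy the large deviation principle with speed $k$ and rate function $c(H)-h_{u^H}$. This function vanishes exactly on $A$.*

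*Proof.* Write $u=u^H$. For open $U$, inequality (2.2) gives
$$\liminf_k\frac1k\log\int_Ue^{kH(x,Du_k)}dx\ge\sup_Uh_u.$$
Let $\chi$ be a smooth cutoff equal to $1$ on $B_r(x)$ and supported in $B_{2r}(x)$. Apply (2.3) with $\psi=u-\varepsilon\chi$ and $I=(\varepsilon/2,2\varepsilon)$, and let $\varepsilon\to0$. The corresponding upper limit over $B_r(x)$ is then at most $F(u,B_{2r}(x))$. By a finite covering, the upper limit over any compact set is at most the maximum of $h_u$ on that set.

Taking $E=\mathbb T^n$ in (2.1) shows that $\max h_u=c(H)$, which gives the normalization. Finally, $u$ is strict outside $A$ by [15, Corollary 1.2], so $h_u<c(H)$ there. □

## 3. Examples

The first example is a smooth version of [8, Example 3.1], in which the limit can be computed. The second relates Theorem 2.10 to the quotient $\widehat A$.

**Example 3.1.** Let $\Omega=(0,1)$ and $H(x,p)=p^2-f(x)$, where $f\ge0$ is smooth and vanishes exactly on the Cantor set. As shown in [8], the associated minimization formula has no minimal uniqueness set. Prescribe $u(0)=0$ and $u(1)=\beta$, where $0<\beta<\int_0^1\sqrt f$.

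On the $i$th gap of the Cantor set choose a sign and a number $\mu_i\le0$, and put $u'=\pm\sqrt{(f+\mu_i)_+}$. On any subinterval, either the supremum of $H(x,u')$ equals that of $-f$, or $H(x,u')$ is constant and $u'$ has one sign. In both cases the supremum cannot be lowered while keeping the endpoint values. Every choice with $\int u'=\beta$ therefore gives an absolute minimizer, and there are infinitely many free parameters.

For $G(s)=e^s$, the minimizer satisfies $u_k'>0$ and
$$(u_k')^2+k^{-1}\log u_k'=f+\text{const}.$$
Hence the limit satisfies $u'=\sqrt{(f+\mu)_+}$, where $\mu<0$ is determined by $\int_0^1u'=\beta$. The values of $u$ on the Cantor set, which carries the energy $0$, are thus decided at the lower energy $\mu$. This is why the proof in Section 2 has to work at all energies.

**Example 3.2.** Let $n$ be arbitrary, and let $H$ be a Tonelli Hamiltonian of class $C^2$, which suffices for Proposition 2.1. Suppose that $A$ is connected. We show that every critical subsolution $f$ agrees on $A$ with a band minimizer on $\mathbb T^n$.

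Let $u$ be a band minimizer in $\mathbb T^n\setminus A$ with exterior data $f$; if $A=\mathbb T^n$, take $u=f$. Comparison with $f$ shows that $u$ is a critical subsolution. Given a Lipschitz function $\psi$ and a bounded open interval $I$, put
$$E=\{u-\psi\in I\},\qquad \tilde u=u-\Theta(u-\psi),\qquad \Theta'=\mathbf 1_I.$$
If $E$ meets $A$, then $F(\psi,E)\ge c(H)\ge F(u,E)$, since otherwise $\tilde u$ would be a critical subsolution strict at a point of $A$. If $E$ misses $A$, connectedness allows us to choose $\Theta$ so that $\tilde u=f$ on $A$. Then (2.1) in $\mathbb T^n\setminus A$, applied to intervals exhausting $\Theta(I)$, gives $F(u,E)\le F(\tilde u,E)=F(\psi,E)$. So $u$ is a band minimizer on $\mathbb T^n$.

It follows that a set $D\subset A$ can determine band minimizers only if it satisfies the density condition of Fujita and Ishii. Indeed, suppose that $y\in A$ and that $d(x,y)+d(y,x)\ge\varepsilon>0$ for all $x\in D$. The critical subsolutions $d(\cdot,y)$ and $\max\{d(\cdot,y),\varepsilon-d(y,\cdot)\}$ then agree on $D$ and differ at $y$. The conclusion of Theorem 2.10 therefore forces a connected Aubry set to have a one-point quotient. This is a special case of the total disconnectedness of $\widehat A$, which is proved in [6] for smooth $H$ and $n\le3$.

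For a concrete instance, in the spirit of Mather's examples [12], let $n\ge4$. Whitney's construction [16] gives $f\in C^{n-1}(\mathbb T^n)$ which is nonconstant on an arc $\Gamma$ of critical points. Choose a smooth function $\theta\ge0$ vanishing exactly on $\Gamma$, and put
$$H(x,p)=|p|^2-|Df(x)|^2-\theta(x).$$
Then $c(H)=0$, $A=\Gamma$, and both $0$ and $f$ are critical subsolutions. Hence there are two band minimizers whose difference is not constant, although $H$ is of class $C^{n-2}$ and satisfies (H2). The smoothness in Theorem 2.10 thus cannot be replaced by a finite order of differentiability independent of $n$. This example concerns only the uniqueness theorem, since here $u_k=0$ for every $k$.
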